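# Can Floating-Point Cross-Entropy Converge? Rank-One Inflation and Slingshot Spikes in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Floating-point cross-entropy rounds the gradient of the correct logit to zero once a sample is classified confidently. Experiments trace Slingshot loss spikes to this *Softmax Collapse*. The existing theory, however, assumes Neural Collapse and a stagnating loss, and it stops before the spike. This paper derives both the stagnation and the spike from the training dynamics.

We study bias-free ReLU networks of any width and any depth $L\ge3$, trained on positively correlated inputs by full-batch gradient descent, momentum or Adam. We prove that at any finite precision, no run drives the loss to zero while keeping its normalized margin bounded away from zero. The cause is *Rank-One Inflation*: the weights grow along a positive rank-one network, while the part that separates the classes stays bounded.

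We then add an arbitrarily small random perturbation to the classifier and consider optimizers with bounded steps, such as Adam. With high probability, an inflated network jumps from numerically zero loss to predicting one label on every training input. Moreover, unless some training feature becomes polynomially small relative to the weights, the loss can tend to zero only through infinitely many jumps of unbounded relative size. With exact gradients, the same algorithm converges without such jumps once it is in the late-training regime.

## 1 Introduction

Theory predicts a quiet end to unregularized training. Once a homogeneous network of depth $L$ fits its data, its weight norm $\rho$ grows slowly, its margin stays above a constant times $\rho^L$, and its loss decays to zero [6, 7]. Long runs often behave differently. The loss stalls, the norm grows quickly, and then the loss jumps by many orders of magnitude. This is the *Slingshot Mechanism* [2].

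Liu et al. [1] showed experimentally that these spikes come from Softmax Collapse (SC) [3]. They proposed a feedback loop between the classifier mean and the feature mean, called Numerical Feature Inflation. Their theorem assumes Neural Collapse, treats the features as free variables, and takes the probability of the wrong classes to be essentially constant. The passage from growth to a spike is informal.

Two questions are therefore open. Larger weights usually mean larger margins, so why should the loss stagnate? And must a spike follow?

We answer both for fully trained deep networks. When every sample is collapsed, each step only pushes wrong logits down. ReLU features are nonnegative, so this sign constraint propagates through all layers. A maximum principle then forces the network toward rank one. From that point the *absolute* distance to rank one stays bounded, however large the weights become.

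A rank-one network ranks the classes identically on all inputs. The margin therefore stays bounded while the features grow. The curvature, which scales as the loss times the squared feature norm, rises until training can no longer remain stable.

Our contributions are as follows:

- We prove Rank-One Inflation without Neural Collapse, free features or an assumed loss plateau (Theorem 3.8).
- We show that the max-margin regime of exact arithmetic is unreachable for every initialization, learning rate and finite precision (Corollary 3.9).
- We prove that inflation ends in a full loss spike (Theorem 3.10) and that spikes recur (Theorem 3.11).
- We show that rounding, depth at least three and positive input correlation are each needed (Section 4).

## 2 Related Work

**Slingshots and Numerical Precision.** Thilak et al. [2] discovered the Slingshot, and Nanda et al. [4] linked it to precision. Prieto et al. [3] identified SC. The closest work is [1], from which we take the rounding model and the idea that SC inflates a component shared by all classes. Barron et al. [5] remove the spikes with a corrected loss, and Sun and Wang [15] study when that correction matters in practice. In these papers the evidence that SC causes spikes is experimental or heuristic.

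**Implicit Bias and Alignment.** Lyu and Li [6] and Ji and Telgarsky [7] established the late-training behavior of homogeneous networks. Schechtman and Schreuder [8] treat discrete ReLU training on the event that the normalized margin stays positive. Corollary 3.9 shows that rounding destroys this regime.

We use the standard balance identities between adjacent layers [9, 10]. Kumar and Haupt [11, 12] study gradient ascent on a fixed correlation function, where rank-one weights and finite-time blow-up also appear. SC has no fixed objective, because its coefficients change at every step. We also need a bound on absolute distance, which convergence in direction does not give. The idea that positivity forces alignment goes back to Perron and Birkhoff [13].

**Sharpness and Loss Spikes.** Spikes are commonly linked to the Edge of Stability [14]. Liu et al. [1] argue against this reading, since the Hessian vanishes with the loss when the network's derivatives are bounded. Under inflation the derivatives are unbounded, and we show that SC itself produces unbounded curvature.

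## 3 The Mechanics of Rank-One Inflation

### 3.1 Preliminaries

The data are $(x_i,y_i)_{i\le n}$, with $K\ge2$ classes that all occur. We assume
$$x_i\cdot x_j>0\quad\text{for all }i,j.$$
This holds for nonnegative inputs with a constant coordinate, such as one-hot sequences that share a token.

The network has depth $L\ge3$ and arbitrary widths:
$$h_i^0=x_i,\qquad h_i^l=(W_lh_i^{l-1})_+\ \ (l<L),\qquad h_i=h_i^{L-1},\qquad z_i=W_Lh_i.$$
Write $\theta=(W_1,\dots,W_L)$ and $\rho=\|\theta\|_2$. Let $\ell_i$ be the exact cross-entropy of sample $i$, and let $\mathcal L$ be its mean. The margin is $q=\min_{i,\,k\ne y_i}(z_{iy_i}-z_{ik})$, and the normalized margin is $q/\rho^L$. Note that
$$n^{-1}\log(1+e^{-q})\le\mathcal L\le\log(1+Ke^{-q}).$$

**Definition 3.1 (Softmax Collapse [1, 3]).** Fix $u\in(0,1/2]$, where $u\approx2^{-p}$ for a $p$-bit mantissa. Sample $i$ is *collapsed* if $\ell_i<u$. Its computed logit gradient is then
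$$g_{iy_i}=0,\qquad g_{ik}=\operatorname{softmax}(z_i)_k\quad(k\ne y_i).$$
For other samples, $g_i$ may be any measurable function of $z_i$ with $\|g_i\|_1\le4\ell_i$. We write $G_t$ for the result of backpropagating $(g_i/n)_i$ at $\theta_t$, with ReLU derivative $0$ at $0$.

**Definition 3.2 (Optimizer).** Training follows $\theta_{t+1}=\theta_t-U_t+\zeta_t$, where $U_t$ is a function of $G_0,\dots,G_t$. For constants $\eta>0$ and $0\le\beta_1\le\beta<1$, put
$$m_t=(1-\beta_1)\sum_{s\le t}\beta_1^{t-s}G_s,\qquad \omega_t=\beta^t+\sum_{s\le t}\beta^{t-s}\|G_s\|.$$
We require $\|U_t-\eta m_t\|\le C_0\omega_t^2$. The optimizer has *bounded steps* if also $\|U_t\|\le C_0$.

The perturbation $\zeta_t$ acts only on $W_L$:
$$\zeta_t=\sigma\min(1,\chi_t)\,\xi_t,\qquad \chi_t=\frac1n\sum_i\ell_i\|h_i\|.$$
The entries of the $\xi_t$ are independent and uniform on $[-1,1]$.

Gradient descent (GD) and momentum satisfy the requirement, and have bounded steps when clipped. Adam with learning rate $\eta_0$ and $\varepsilon_{\rm Adam}>0$ satisfies it with $\eta=\eta_0/\varepsilon_{\rm Adam}$ and $\beta=\max(\beta_1,\sqrt{\beta_2})$. Indeed, its first moment, the root of its second moment and its bias-correction error are all $O(\omega_t)$. By Cauchy–Schwarz, Adam has bounded steps when $\beta_1^2<\beta_2$.

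Under SC, $\chi_t$ is the size of the classifier gradient, so $\sigma$ is a relative error. Section 3.2 allows $\sigma=0$. Section 3.3 uses any small $\sigma>0$ to prevent a run from sitting exactly on an unstable trajectory.

**Definition 3.3 (Calm Phase).** Put $\delta=1/(2L)$. A time $t$ is

- *calm* if all samples are collapsed and $\mathcal L_t\le\rho_t^{-L-1/2}$;
- *alive* if $\|h_i\|\ge\rho_t^{L-1-\delta}$ for all $i$.

Let $T$ be a stopping time with $\omega_T\le2$ and $\rho_T\ge R$. The *calm phase at level $R$* is $[T,\tau]$, where $\tau$ is the first $t\ge T$ that is not calm, is not alive, or has $\rho_t<R$.

Both conditions are much weaker than what exact arithmetic delivers. If $q\ge\gamma\rho^L$, then $\mathcal L\le Ke^{-\gamma\rho^L}$ and $\|h_i\|\ge\gamma\rho^{L-1}/2$.

**Definition 3.4 (Positive Rank-One Networks).** Put $A_L=-W_L$ and $A_l=W_l$ for $l<L$. Let $\mathcal C$ be the convex cone generated by the inputs. The set $\mathcal M$ consists of the networks
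$$A_l=a\,e_le_{l-1}^\top\qquad(1\le l\le L),$$
where $a\ge0$, all $e_l$ are unit vectors, $e_0\in\mathcal C$, and $e_1,\dots,e_L$ are entrywise nonnegative.

Throughout, $\sigma\le\sigma_0$ and $R\ge R_0$. The constants $\sigma_0,R_0,c,C$, and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on the data, the architecture and the optimizer. They do not depend on $u$. Probabilities concerning a calm phase are conditional on the run up to $T$.

### 3.2 Rank-One Inflation

Put $f_{ik}=-z_{ik}$. When all samples are collapsed,
$$-\eta G=\sum_i\sum_{k\ne y_i}c_{ik}\nabla f_{ik},\qquad c_{ik}\ge0,\qquad\sum_kc_{ik}\asymp\ell_i. \tag{1}$$
Lemma A.1 shows that a calm phase stays within bounded distance of the sum of these steps, outside an event of probability $O(R^{-1/4})$. That event is empty if $\sigma=0$. We call a phase *regular* when it lies outside this event.

**Proposition 3.5 (Entry).** *For every $\varepsilon>0$, the following holds when $\rho_T$ is large enough. If a regular calm phase reaches norm $\rho_T^3$, then by that time it has passed through a time $T'$ with $\rho_{T'}\ge\rho_T$ and $\operatorname{dist}(\theta_{T'},\mathcal M)\le\varepsilon\rho_{T'}$.*

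*Proof Sketch.* By (1), $A_L$ only receives nonnegative increments. This passes down the layers and makes the network linear on the data at leading order. We then choose an extreme limiting direction of the first-layer features. Its supporting hyperplane defines a combination of neurons that is again positive. If this combination vanishes on one input, it vanishes on all of them. ∎

**Proposition 3.6 (Trapping).** *There are constants $\varepsilon_0,M>0$ with the following property. Suppose a regular calm phase contains a time $T'$ with $\operatorname{dist}(\theta_{T'},\mathcal M)\le d$, where $1\le d\le\varepsilon_0\rho_{T'}$. Then for all $t\in[T',\tau]$,*
$$\operatorname{dist}(\theta_t,\mathcal M)\le Md,\qquad \rho_t\gtrsim\rho_{T'},\qquad \|h_i\|\asymp\rho_t^{L-1}.$$

*Proof Sketch.* Within a layer, all fully active neurons obey the same linear recursion. It nearly preserves the difference between the squared incoming and outgoing norms. This keeps each such neuron within $O(d)$ of a multiple of one reference neuron. A neuron that is inactive on some input has norm $O(d)$. ∎

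**Lemma 3.7 (Parallel Logits).** *If $\operatorname{dist}(\theta,\mathcal M)\le d\le c\rho$, there are positive numbers $\alpha_i\asymp1$ with $z_i=\alpha_iz_1+O(d^L)$. In particular, $q\lesssim d^L$.*

The error does not grow with $\rho$, although the logits have size $\rho^L$. Combining the three statements gives the mechanism.

**Theorem 3.8 (Rank-One Inflation).** *With probability at least $1-CR^{-1/4}$, and surely if $\sigma=0$, a calm phase at level $R$ satisfies*
$$\operatorname{dist}(\theta_t,\mathcal M)\le C\rho_T^3\quad\text{and}\quad q_t\le C\rho_T^{3L}\qquad\text{for all }t\in[T,\tau],$$
*and it ends after at most $\exp(C\rho_T^{3L})$ steps.*

The margin bound gives the loss floor that [1] assumes. Once $\rho_t\gg\rho_T^3$, the classifier mean is nearly parallel to $-e_{L-1}$ and the feature mean to $e_{L-1}$. This recovers the anti-alignment observed there.

**Corollary 3.9 (No Margin Maximization).** *For every initialization and every $u>0$, the following holds almost surely, and surely if $\sigma=0$. If $\rho_t\to\infty$, then infinitely many times $t$ either are not alive or satisfy $\mathcal L_t>\rho_t^{-L-1/2}$. Consequently:*

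1. *No run has both $\mathcal L_t\to0$ and $\liminf_t q_t/\rho_t^L>0$.*
2. *If $\rho_t\to\infty$, the loss is bounded and all large times are alive, then $\limsup_t\lambda_{\max}(\nabla^2_{W_L}\mathcal L(\theta_t))=\infty$.*

Part 1 makes no assumption on the trajectory. See Appendices A.1–A.5 for the full proofs.

### 3.3 From Inflation to Slingshots

In this subsection the optimizer has bounded steps and $\sigma\in(0,\sigma_0]$. Constants may also depend on $\sigma$.

**Theorem 3.10 (The Spike).** *Let $T$ be a calm stopping time with*
$$\omega_T\le2,\qquad \rho_T\ge\max(R_0,u^{-1/L}),\qquad \operatorname{dist}(\theta_T,\mathcal M)\le d,\qquad 1\le d\le\rho_T^{1/(5L)}.$$
*Let $\tau$ be the first later time that is not calm. With probability at least $1-C\rho_T^{-1/4}$:*

1. *$\tau-T\le\exp(Cd^L)$;*
2. *at time $\tau+1$ the network predicts the same label on every training input, and $\mathcal L_{\tau+1}\ge c\rho_T^{1/4}$.*

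Every sample is collapsed at time $\tau-1$. The run thus passes from numerically zero loss to a constant prediction in two steps.

*Proof Sketch.* At time $\tau$ the loss is at least of order $\rho^{-L-1/2}$, and the features have size $\rho^{L-1}$. A relative error $\sigma$ in one classifier step then moves $z_1$ by much more than $d^L$. By Lemma 3.7, all inputs follow $z_1$. ∎

The hypotheses concern a single time. By Theorem 3.8, they hold in any regular calm phase that is still running when its norm reaches $\max(\rho_T^{16L},u^{-1/L})$.

For small $u$, they also hold on an open set of initializations. Take any network that separates the data with one spare neuron per hidden layer, and scale it by $(C\log(1/u))^{1/L}$ so that $\mathcal L\le u^3$. Join the spare neurons into a path in $\mathcal M$ with $a=u^{-1/L}$ and equal output weights. The path shifts all logits equally, so the loss is unchanged. Here $d^L\asymp\log(1/u)$, and the spike arrives within $u^{-O(1)}=2^{O(p)}$ steps.

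**Theorem 3.11 (Recurrence).** *For every initialization and every $u>0$, the following holds almost surely. If $\rho_t\to\infty$ and all large times are alive, then*
$$\limsup_{t\to\infty}\frac{\mathcal L_{t+1}}{\mathcal L_t}=\infty\qquad\text{or}\qquad\limsup_{t\to\infty}\mathcal L_t=\infty.$$

Since $\mathcal L_t\to0$ implies $\rho_t\to\infty$, a run that stays alive can converge only through infinitely many spikes.

*Proof Sketch.* Every calm phase must end. Without a large one-step jump, it can end only after many consecutive steps at high curvature. Each of these must land the margin in a window much narrower than the effect of the perturbation. The total probability of this tends to zero as the norm grows. ∎

See Appendices A.6 and A.7 for the full proofs.

## 4 Mitigation Analysis

**Precision and Step Size.** The results hold for every $u>0$, every learning rate and every $\varepsilon_{\rm Adam}>0$. Tuning these cannot restore the max-margin regime, although it may move the failure beyond any practical training budget.

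**Exact Gradients.** Restoring the correct-class gradient, as the loss of [5] does, removes the failure. The optimizer and the perturbation stay the same.

**Proposition 4.1.** *Suppose $g_i$ is the exact logit gradient for all samples. For every $\gamma>0$ there are $R_\gamma,\sigma_\gamma>0$ with the following property. If $\sigma\le\sigma_\gamma$, $\omega_T\le2$, $\rho_T\ge R_\gamma$ and $q_T\ge\gamma\rho_T^L$, then $q_t\ge\gamma\rho_t^L/2$ for all $t\ge T$. Moreover, $\rho_t\to\infty$, all large times are alive, $\mathcal L_t\to0$, and $\mathcal L_{t+1}/\mathcal L_t\to1$.*

The proof, in Appendix A.8, uses the differential-inclusion method of [8]. By Theorem 3.11, the behavior described in the proposition has probability zero for every $u>0$.

**Depth Two.** Theorem 3.8 fails for $L=2$. Take $x_1=(1,\tfrac12)$ and $x_2=(1,-\tfrac12)$, with labels 1 and 2, and put
$$O=\tfrac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad A_1=O\operatorname{diag}(a,b),\qquad A_2=O\operatorname{diag}(a,-b)O^\top.$$
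Start GD with $\sigma=0$ and $a=b$ large. While $a\ge b$, all neurons are active and both margins equal $b^2/\sqrt2$. The two coefficients in (1) then have a common value $c_t$, and the update is
$$a\leftarrow a(1+\sqrt2c_t),\qquad b\leftarrow b(1+c_t/\sqrt2).$$
So $a\ge b$ persists and $a/b^2$ does not increase. Also $b\to\infty$, since otherwise $c_t$ would be bounded below. Hence $q\gtrsim\rho$, the loss decreases monotonically to zero, and the calm phase never ends. This agrees with the reported difficulty of finding Slingshots in shallow networks [1, 4].

**Orthogonal Inputs.** Positive correlation cannot be dropped either. Take the two standard basis vectors as inputs, with labels 1 and 2. Let $A_l=aI$ for $l<L$, and let $A_L$ be $a$ times the coordinate swap. Collapsed GD with $\sigma=0$ preserves this form, with $a\leftarrow a+c_ta^{L-1}$. The normalized margin is a positive constant and the loss tends to zero.

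## 5 Conclusion

Rounding one entry of the cross-entropy gradient changes the long-time behavior of deep ReLU networks. In exact arithmetic, growth of the weights increases the margin. Under Softmax Collapse, it feeds a rank-one component that cannot separate the classes. This one fact accounts for the loss plateau, the feature inflation, the rising curvature and the spike.

**Limitations.** We treat full-batch training without weight decay, normalization or biases beyond the first layer. Weights and logits are real numbers, so underflow and quantization are not modeled. The constants come partly from compactness, and we make no claim about their practical size.

The two spike theorems use the perturbation $\zeta_t$. Theorem 3.11 leaves open runs whose norm does not diverge and runs that fail to be alive infinitely often. Its jumps are unbounded in ratio, but we prove a fall to constant prediction only in the setting of Theorem 3.10.

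## A Proofs

We work in the coordinates $(A_1,\dots,A_L)$, which differ from the original ones by an isometry. Let $b^l_{ik}$ be the backpropagated derivative of $f_{ik}$ with respect to the preactivations of layer $l$. Thus $b^L_{ik}$ is the $k$-th basis vector, and $b^l_{ik}=D_i^lA_{l+1}^\top b^{l+1}_{ik}$ for a diagonal 0/1 mask $D_i^l$. The step (1) adds
$$\sum_{i,k}c_{ik}\,b^l_{ik}(h_i^{l-1})^\top \tag{2}$$
to $A_l$. We often use that $v\cdot x_i\gtrsim\|v\|$ for all $v\in\mathcal C$ and all $i$.

### A.1 The Calm Phase

Let $\mu_t$ be the sum of the entries of $A_L$ at time $t$. Define
$$\bar\mu_t=1+\max_{T\le s\le t}(\mu_s)_+,\qquad E_t=\theta_t+\eta\sum_{T\le s<t}G_s.$$

**Lemma A.1.** *In a calm phase at level $R$, with sums taken over $t\in[T,\tau)$:*

*(a) For $t<\tau$, we have $\|G_t\|\lesssim\rho_t^{-3/2}$, $\omega_t\le2$ and $\|\theta_{t+1}-\theta_t\|\lesssim1$.*

*(b) For $t\le t'\le\tau$, we have $\mu_{t'}\ge\mu_t-C$. For each fixed $p>0$ and all $r\ge1$,*
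$$\sum_{\rho_t\le r}\chi_t\rho_t^{p-1}\lesssim r^p,\qquad\sum_{\rho_t\ge r}\chi_t\rho_t^{-p-1}\lesssim r^{-p}. \tag{3}$$

*(c) With probability at least $1-CR^{-1/4}$, and surely if $\sigma=0$,*
$$\|E_{t'}-E_t\|\lesssim\beta^{t-T}+\bar\mu_t^{-1/8}\qquad(T\le t\le t'\le\tau).$$

A phase is *regular* if the bound in (c) holds.

*Proof.* At a calm and alive time,
$$\|G_t\|+\chi_t\lesssim\mathcal L_t\rho_t^{L-1}\le\min(\rho_t^{-3/2},\ \chi_t\rho_t^{\delta}). \tag{4}$$
Since $\omega_t=\beta\omega_{t-1}+\|G_t\|$, this gives (a) for large $R_0$. Since $\delta\le1/6$, it also gives $\|G_t\|^2\lesssim\chi_t\rho_t^{-4/3}$.

Use the standard momentum-corrected iterate $\hat\theta_t=\theta_t-\frac{\eta\beta_1}{1-\beta_1}m_{t-1}$, with $m_{-1}=0$. It satisfies
$$\hat\theta_{t+1}=\hat\theta_t-\eta G_t+\zeta_t+O(\omega_t^2). \tag{5}$$
With sums over $t\le s<t'$, Young's convolution inequality gives $\sum\omega_s^2\lesssim\omega_t^2+\sum\|G_s\|^2$. Hence
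$$\Big\|E_{t'}-E_t-\sum\zeta_s\Big\|\lesssim\omega_t+\omega_{t'-1}+\sum\|G_s\|^2. \tag{6}$$

By (2), the step $-\eta G_s$ increases $\mu$ by $\sum c_{ik}\|h_i\|_1\gtrsim\chi_s$. For small $\sigma_0$ and large $R_0$, this dominates both $\|\zeta_s\|$ and $\|G_s\|^2$. Therefore
$$\mu_{t'}-\mu_t\ge c\sum_{t\le s<t'}\chi_s-C.$$
Apply this between any two times of norm at most $r$, and use $|\mu|\lesssim\rho$. We get $\sum_{\rho_t\le r}\chi_t\lesssim r$. Summing over dyadic ranges of $\rho_t$ proves (b). We also get $\bar\mu_t\lesssim\rho_s$ for $t\le s<\tau$.

For (c), bounded steps give $\rho_t\le\rho_s(1+C(t-s))$ for $s\le t$. So $\omega_t\lesssim\beta^{t-T}+\rho_t^{-3/2}$. By (3), the right side of (6) is $O(\beta^{t-T}+\bar\mu_t^{-1/3})$.

The martingale $\sum_s\bar\mu_s^{1/8}\zeta_s$, stopped at $\tau$, has total conditional variance $\lesssim\sum\chi_s\rho_s^{-5/4}\lesssim R^{-1/4}$. By Doob's inequality it stays in the unit ball with the stated probability. Summation by parts then gives $\|\sum_{t\le s<t'}\zeta_s\|\le2\bar\mu_t^{-1/8}$. ∎

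In a regular phase, fix a finite horizon $t_1\le\tau$ and put $\tilde\theta_t=\theta_t+E_{t_1}-E_t$. Then
$$\tilde\theta_{t+1}=\tilde\theta_t-\eta G_t,\qquad \psi_t:=\|\tilde\theta_t-\theta_t\|\lesssim\beta^{t-T}+\bar\mu_t^{-1/8}. \tag{7}$$

### A.2 Proof of Proposition 3.5

Suppose the claim fails for some $\varepsilon$. Take a sequence of counterexamples with $\rho_T\to\infty$, each cut at the first time $t_1$ with $\rho_{t_1}\ge\rho_T^3$. Put $\bar\rho_t=\max_{T\le s\le t}\rho_s$.

Call a sequence of times, taken from a subsequence of these phases, *late* if $\bar\rho_t/\rho_T^2\to\infty$. The times $t_1$ are late. All $o(\cdot)$ statements below hold along every late sequence. We will find a late sequence along which $\theta_t/\rho_t$ converges to a point of $\mathcal M$.

#### A.2.1 Signs and Balance

For $l\ge2$, let $N_l$ be the largest distance of $A_l$ from the nonnegative matrices during $[T,t]$. Define $N_1$ in the same way, using the matrices with rows in $\mathcal C$.

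By (2) and (7), $N_L\lesssim\rho_T$. For $l<L$, the negative part of $b^l_{ik}$ is $O(\rho^{L-l-1}\max_{j>l}N_j)$. So (3) and (4) give
$$N_l\lesssim\rho_T+\max_{j>l}N_j\sum_{s<t}\mathcal L_s\rho_s^{L-2}\lesssim\rho_T+\bar\rho_t^{\,\delta}\max_{j>l}N_j.$$
Thus $N_l\lesssim\rho_T\bar\rho_t^{1/2}=o(\bar\rho_t)$ for every $l$.

Let $v$ and $w$ be the incoming and outgoing weights of a hidden neuron. The step (2) satisfies $v\cdot\Delta v=w\cdot\Delta w$. By (7), (3) and (4),
$$\big|\|v\|^2-\|w\|^2\big|\lesssim\rho_T^2+\bar\rho_t+\sum_{s<t}\|G_s\|\lesssim\rho_T^2+\bar\rho_t^{1+\delta}=o(\bar\rho_t^2).$$
In particular, all layers have the same squared Frobenius norm up to $o(\bar\rho_t^2)$. At the time $s\le t$ with $\rho_s=\bar\rho_t$, we therefore have $\mu_s\gtrsim\bar\rho_t$. Lemma A.1(b) then gives $\rho_t\asymp\bar\rho_t$.

#### A.2.2 The Network Becomes Linear

Consider any limit of $\theta_t/\rho_t$ along a late sequence. Its first-layer rows lie in $\mathcal C$, its other layers are nonnegative, and each neuron has $\|v\|=\|w\|$.

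In this limit, each neuron is either zero or strictly active on all inputs. For the first layer this follows from $x_i\cdot x_j>0$. A nonzero neuron in a later layer has a positive weight from a nonzero neuron below it, so the claim follows by induction. All layers of the limit are nonzero. By compactness, at late times
$$\|h_i\|\asymp\rho^{L-1},\qquad \mathbf 1\cdot A_1x_i\asymp\rho,$$
$$h_i^l=A_lh_i^{l-1}+o(\rho^l),\qquad b^l_{ik}=A_{l+1}^\top b^{l+1}_{ik}+o(\rho^{L-l}). \tag{8}$$

We will use the following summation rule. Given late times $t$, let $s$ be the first time with $\rho_s\ge\rho_T\bar\rho_t^{1/2}$. Then all times in $[s,t]$ are late, and $\rho_s=o(\rho_t)$. On this interval $\mathcal L\rho^{L-1}\lesssim\chi$, whose sum is $O(\rho_t)$ by (3). Hence *the initial value at $s$, together with errors of $o(\mathcal L\rho^{L-1})$ per step, contributes $o(\rho_t)$ in total.*

By (8), the step (2) satisfies $(\Delta A_l)A_l^\top=A_{l+1}^\top\Delta A_{l+1}+o(\mathcal L\rho^L)$. The summation rule, with one extra factor of $\rho_t$, gives
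$$A_lA_l^\top-A_{l+1}^\top A_{l+1}=o(\rho^2). \tag{9}$$

#### A.2.3 A Maximum Principle

Put $\pi_i=A_1x_i/(\mathbf 1\cdot A_1x_i)$. Let $\Pi$ be the set of all limits of the vectors $\pi_i$, $i\le n$, along late sequences. It is a nonempty subset of the simplex, and it is closed by a diagonal argument. Choose $\pi_*\in\Pi$ of largest Euclidean norm, and put
$$\lambda=\|\pi_*\|^2\mathbf 1-\pi_*.$$
For $\pi\in\Pi$ we have $\lambda\cdot\pi=\|\pi_*\|^2-\pi_*\cdot\pi\ge0$, with equality only at $\pi_*$.

It follows that $\lambda\cdot h_i^1\ge-o(\rho)$ at all late times. The increment of $A_2\lambda$ in (2) is $\sum c_{ik}(\lambda\cdot h_i^1)b^2_{ik}$. Its entries are at least $-o(\mathcal L\rho^{L-1})$. By the summation rule, $A_2\lambda\ge-o(\rho)$ entrywise at all late times.

The increment of $A_1^\top\lambda$ is $\sum c_{ik}(\lambda\cdot b^1_{ik})x_i$. By (8),
$$\lambda\cdot b^1_{ik}=(A_2\lambda)\cdot b^2_{ik}+o(\rho^{L-1})\ge-o(\rho^{L-1}).$$
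A second summation gives $\operatorname{dist}(A_1^\top\lambda,\mathcal C)=o(\rho)$ at all late times.

Now take a late sequence along which $\pi_i\to\pi_*$ for some $i$, and $\theta_t/\rho_t\to(\bar A_l)_l$. The vector $\bar A_1^\top\lambda$ lies in $\mathcal C$ and is orthogonal to $x_i$, so it is zero. Therefore $\pi_j\to\pi_*$ for *every* $j$.

The rows of $\bar A_1$ lie in the span of the inputs, so $\bar A_1$ has rank one. Thus $\bar A_1=ae_1e_0^\top$ with unit vectors $e_1\ge0$ and $e_0\in\mathcal C$. By (9), $\bar A_{l+1}=ae_{l+1}e_l^\top$ successively, and $e_{l+1}=\bar A_{l+1}e_l/a\ge0$. The limit lies in $\mathcal M$, which is the required contradiction. ∎

### A.3 Proof of Proposition 3.6

Fix a finite horizon $t_1\le\tau$. We prove the following statement by induction on $t\in[T',t_1]$.

**I($t$).** There are nonnegative unit vectors $e_1,\dots,e_{L-1}$ such that, for every $s\in[T',t]$, $\theta_s$ is within $Md$ of a point of $\mathcal M$ with these hidden directions.

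The hidden directions may depend on $t$, while $a$, $e_0$ and $e_L$ may also depend on $s$. The case $t=T'$ is the hypothesis.

Assume I($t$) with $t<t_1$. Steps are bounded, so for large $M$ the same statement holds up to time $t+1$ with $2M$ in place of $M$. Put $\vartheta_s=2Md/\rho_s$. **No constant below depends on $M$**, provided $\varepsilon_0$ is chosen small enough in terms of $M$.

#### A.3.1 Preliminary Estimates

Near $\mathcal M$ we have $\mu\asymp\rho$ and $\|h_i\|\asymp\rho^{L-1}$. Lemma A.1(b) first gives $\rho_s\gtrsim\rho_{T'}$, so $\vartheta_s$ is small. It then gives $\bar\mu_s\asymp\rho_s$, and $\rho_r\gtrsim\rho_s$ for $r\ge s$.

Put $\kappa_{ik}=c_{ik}\rho^{L-2}$ and $\kappa=\sum\kappa_{ik}$. Then $\kappa\lesssim\min(\chi/\rho,\rho^{-5/2})$. Let $\varepsilon>0$ be a small constant, to be fixed below. Since $\rho_{T'}\ge d/\varepsilon_0\ge1/\varepsilon_0$, equations (3) and (7) give, for small $\varepsilon_0$,
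$$\sum_{r\ge s}\frac{\kappa_r}{\rho_r}\lesssim\frac1{\rho_s},\qquad\vartheta_s\le\varepsilon,\qquad\sum_r\kappa_r(\vartheta_r+\psi_r+\kappa_r)\le\varepsilon. \tag{10}$$
These sums run over times in $[T',t]$.

Fix a hidden layer $l$. Put $p_i=h_i^{l-1}/\rho^{l-1}$ and $b_{ik}=b^{l+1}_{ik}/\rho^{L-l-1}$, both of which are $O(1)$. Write $\Theta(1)$ for a positive number bounded above and below. Then
$$p_i=\Theta(1)e_{l-1}+O(\vartheta)\quad\text{if }l\ge2,\qquad b_{ik}=\Theta(1)e_2+O(\vartheta)\quad\text{if }l=1. \tag{11}$$

The first estimate is forward propagation. The second is needed only at calm times, and it uses $2\le L-1$. To prove it, note that $f_i=a^L(e_0\cdot x_i)e_L+O(\vartheta\rho^L)$. All samples are classified correctly, so each class minimizes some $f_i$. Hence all entries of $e_L$ equal $K^{-1/2}+O(\vartheta)$. A mask in layer $l'$ can vanish only where $e_{l'}$ is $O(\vartheta)$. Backward propagation now gives the estimate.

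#### A.3.2 The Neuron Recursion

Let $Y=(v,w)$ be the incoming and outgoing weights of a neuron of layer $l$, read from $\tilde\theta$. By (2) and (7),
$$\Delta v=\sum\kappa_{ik}D_i(w\cdot b_{ik})p_i+O(\kappa\psi),\qquad \Delta w=\sum\kappa_{ik}D_i(v\cdot p_i)b_{ik}+O(\kappa\psi). \tag{12}$$
Here $D_i$ is its mask at $\theta$. Thus $D_i=1$ if $v\cdot p_i>C$, and $D_i=0$ if $v\cdot p_i<-C$. If all masks vanish, $Y$ does not move. Call the neuron *on* if all masks equal 1.

Define
$$(\phi(Y),Y^\perp)=\begin{cases}(v\cdot e_{l-1},\ v-\phi e_{l-1})&l\ge2,\\ (w\cdot e_2,\ w-\phi e_2)&l=1,\end{cases}\qquad Q(Y)=\|v\|^2-\|w\|^2.$$
Then
$$\|Y\|^2\le|Q(Y)|+2\phi(Y)^2+2\|Y^\perp\|^2. \tag{13}$$

The main terms of (12) cancel in the first-order change of $Q$. By (11), they change $Y^\perp$ by $O(\kappa\vartheta\|Y\|)$. So on any interval $[s,r]$, with $\bar Y=1+\max_{[s,r]}\|Y\|$, equation (10) gives
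$$|Q(Y_r)-Q(Y_s)|\lesssim\varepsilon\bar Y^2,\qquad\|Y_r^\perp-Y_s^\perp\|\lesssim\varepsilon\bar Y. \tag{14}$$
Neurons that are on obey the same linear recursion. Hence (14) also holds for a fixed combination, with bounded coefficients, of neurons that are on throughout $[s,r)$.

Let $Y^*$ be the neuron at the largest entry of $e_l$. At all times up to $t+1$ it is on, and
$$\phi(Y^*)\asymp v^*\cdot p_i\asymp\|Y^*\|\asymp\rho,\qquad|Q(Y^*)|\lesssim\varepsilon\rho^2,\qquad\|Y^{*\perp}\|\lesssim\varepsilon\rho. \tag{15}$$
For any neuron, put $\lambda_r=\phi(Y_r)/\phi(Y_r^*)$ and $Z_r=Y_r-\lambda_rY_r^*$. Then $\lambda_r=O(1)$ and $\phi(Z_r)=0$.

At time $T'$, every neuron is within $O(d)$ of a nonnegative multiple of $Y^*$, because $\operatorname{dist}(\theta_{T'},\mathcal M)\le d$. So
$$\|Z_{T'}\|\lesssim d,\qquad\lambda_{T'}\rho_{T'}\ge-Cd. \tag{16}$$

#### A.3.3 Neurons That Are On

Suppose a neuron is on throughout $[s,s')$, where $s'\le t+1$. Put $\bar Z=1+\max_{[s,s']}\|Z\|$. By (12),
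$$(\lambda_{r+1}-\lambda_r)\phi(Y^*_{r+1})=\phi(Y_{r+1}-\lambda_rY^*_{r+1})=O(\kappa_r\bar Z).$$
Together with (10), this gives, for $s\le r\le r'\le s'$,
$$|\lambda_{r'}-\lambda_r|\lesssim\bar Z/\rho_r,\qquad\|Y_r-\lambda_{r'}Y_r^*\|\lesssim\bar Z. \tag{17}$$

Apply (14) on $[s,r']$ to the fixed combination $Y-\lambda_{r'}Y^*$. It ends at $Z_{r'}$, and it starts at $Z_s+\nu Y_s^*$ with $|\nu|\lesssim\bar Z/\rho_s$. By (15), its initial value of $Q$ is $O(\|Z_s\|\bar Z+\varepsilon\bar Z^2)$. Its initial perpendicular part is $O(\|Z_s\|+\varepsilon\bar Z)$. Since $\phi(Z_{r'})=0$, equation (13) gives
$$\|Z_{r'}\|^2\lesssim\|Z_s\|\bar Z+\varepsilon\bar Z^2.$$
Maximizing over $r'$, for small $\varepsilon$ we obtain
$$\bar Z\lesssim1+\|Z_s\|. \tag{18}$$

Call a neuron *captured* at $s$ if $\lambda_s\rho_s\ge C_1(1+\|Z_s\|)$, for a large constant $C_1$. A captured neuron is on at all times in $[s,t+1]$. Indeed, if it is on during $[s,r)$, then (17) and (18) give $\lambda_r\ge\lambda_s/2$. Hence $v_r\cdot p_i\ge c\lambda_s\rho_s-C\bar Z>C$, so it is on at $r$.

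#### A.3.4 Neurons That Are Not On

We claim there are constants $C_2,C_3$ such that, whenever a neuron is not on at a time $s\le t+1$,
$$\|Y_s\|\le C_2d,\qquad\max_{[T',s]}\|Y\|\le C_3d. \tag{19}$$
Such a neuron was never captured up to $s$. By (16), $\|Y_{T'}\|\lesssim d$.

We use induction over the times at which it is not on. Each earlier maximal interval on which it is on starts at $T'$ or directly after such a time. By (18), $\|Z\|\lesssim(1+C_2)d$ on that interval. The neuron is on and not captured there, so $|\lambda|\rho\lesssim1+\|Z\|$. Single steps are bounded. This proves the second bound in (19), with $C_3\ge1$ determined by $C_2$.

Choose $\varepsilon\le C_3^{-2}$. By (13) and (14), throughout $[T',s]$,
$$|Q(Y)|\lesssim d^2,\qquad\vartheta\|Y\|\lesssim d,\qquad\|Y\|\lesssim d+|\phi(Y)|,$$
with constants independent of $C_2$. It remains to show $\|Y_s\|\lesssim d$ with such a constant. That constant then defines $C_2$.

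*Case $l\ge2$.* By (11), $v\cdot p_i=\Theta(1)\phi+O(d)$. The neuron is not on at $s$, so $\phi_s\le Cd$. Whenever $\phi<-Cd$, all masks vanish and the neuron does not move. Steps are bounded and $|\phi_{T'}|\lesssim d$, so $\phi_s\ge-C'd$.

*Case $l=1$.* The exact increment of $w$ is a nonnegative combination of the $b_{ik}$. So $\phi$ is nondecreasing by (11), and $\phi_s\ge-Cd$. Also $w\cdot b_{ik}=\Theta(1)\phi+O(d)$. Thus, for a suitable $C'$, all increments of $v$ lie in $\mathcal C$ once $\phi\ge C'd$.

If this has not happened by time $s$, we are done. Otherwise let $s_0$ be the first such time. Then $\|Y_{s_0}\|\lesssim d$, and $v_s=v_{s_0}+x$ with $x\in\mathcal C$. Some input has $v_s\cdot x_i\le C$, which forces $\|x\|\lesssim d$. Hence $\|v_s\|\lesssim d$, and the bound on $Q$ gives $\|w_s\|\lesssim d$.

#### A.3.5 Closing the Induction

For neuron $j$, put $\Lambda_j=(\lambda_{t+1})_+$ if it is on at $t+1$, and $\Lambda_j=0$ otherwise. We claim that
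$$\|Y_r-\Lambda_jY_r^*\|\lesssim d\qquad(T'\le r\le t+1). \tag{20}$$

If the neuron is not on at $t+1$, this is (19). Otherwise let $s$ start the last interval on which it is on. By (16) or (19), $\|Z_s\|\lesssim d$. So (17) and (18) give $\|Y_r-\lambda_{t+1}Y_r^*\|\lesssim d$ for $r\ge s$.

If $s>T'$, then $\|Y_s\|\lesssim d$, and hence $|\lambda_{t+1}|\rho_s\lesssim d$. With (19), this extends the bound to $r<s$. Finally, being on at $t+1$ implies $\lambda_{t+1}\rho_{t+1}\ge-Cd$. Taking the positive part therefore costs only $O(d)$, which proves (20).

Put $e_l'=\Lambda/\|\Lambda\|\ge0$. Here $\|\Lambda\|\asymp1$, since the reference neuron has $\Lambda_j=1$. By (20), at all times in $[T',t+1]$,
$$A_l=\|\Lambda\|e_l'v^{*\top}+O(d),\qquad A_{l+1}=\|\Lambda\|w^*e_l'^\top+O(d).$$
Doing this for every hidden layer has four consequences.

- For $2\le l<L$, we have $A_l=a_le_l'e_{l-1}'^\top+O(d)$. Here $a_l>0$, because $A_l$ is close to a nonnegative matrix of norm $\asymp\rho$.
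- In the first layer, $v^*$ starts within $O(d)$ of $\mathcal C$, and its increments lie in $\mathcal C$.
- In the last hidden layer, $w^*$ starts within $O(d)$ of the nonnegative orthant, and its increments are nonnegative.
- The difference $\|\tilde A_l\|_F^2-\|\tilde A_{l+1}\|_F^2$ starts at $O(d\rho_{T'})$ and changes by $O(\kappa\rho\psi+\kappa^2\rho^2)$ per step. By (3) and (10), it is $O(d\rho_r)$ at time $r$. So all layer norms agree up to $O(d)$.

Thus each $\theta_r$ is within $Cd$ of a point of $\mathcal M$ with hidden directions $e_l'$. The constant $C$ does not depend on $M$. Taking $M\ge C$ proves I($t+1$). ∎

### A.4 Proof of Lemma 3.7

Write $A_l=ae_le_{l-1}^\top+O(d)$, with $a\asymp\rho$. Put $h_i^L=f_i$ and $\hat h_i^l=h_i^l/(e_l\cdot h_i^l)$. Forward propagation gives $e_l\cdot h_i^l\asymp\rho^l$ and $\|\hat h_i^l\|\lesssim1$.

The difference $\hat h_i^{l-1}-\hat h_1^{l-1}$ is orthogonal to $e_{l-1}$. So $A_l$ multiplies its norm by $O(d)$, and ReLU does not increase distances. Both images lie within $O(d)$ of $ae_l$, where the map $w\mapsto w/(e_l\cdot w)$ is $O(1/\rho)$-Lipschitz. Hence
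$$\|\hat h_i^l-\hat h_1^l\|\lesssim(d/\rho)\,\|\hat h_i^{l-1}-\hat h_1^{l-1}\|.$$
After $L$ layers the difference is $O((d/\rho)^L)$. Multiplying by $e_L\cdot f_i\asymp\rho^L$ proves the first claim, with $\alpha_i=(e_L\cdot f_i)/(e_L\cdot f_1)$.

For the second claim, choose $i$ with $y_i\ne y_1$. Then $q\le z_{iy_i}-z_{iy_1}\le-\alpha_iq+O(d^L)$. ∎

### A.5 Proofs of Theorem 3.8 and Corollary 3.9

**The theorem.** Assume the phase is regular. Until the norm reaches $\rho_T^3$, both bounds are immediate, since $0\in\mathcal M$ and $q\lesssim\rho^L$. If it does reach that value, apply Proposition 3.5 with $\varepsilon=\varepsilon_0$. Then apply Proposition 3.6 with $d=\varepsilon_0\rho_{T'}\lesssim\rho_T^3$, followed by Lemma 3.7. This gives both bounds up to $\tau$.

The margin bound implies $\mathcal L_t\ge\exp(-C\rho_T^{3L})$. At alive times, $\chi_t\ge\mathcal L_t\rho_t^{11/6}$. So (3) gives
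$$\sum_{T\le t<\tau}\mathcal L_t\le\sum_{T\le t<\tau}\chi_t\rho_t^{-11/6}\lesssim1, \tag{21}$$
which bounds $\tau-T$. ∎

**The corollary.** Suppose that $\rho_t\to\infty$, and that all large times are alive with $\mathcal L_t\le\rho_t^{-L-1/2}$. Then all large times are calm, and $\omega_t\to0$. For each $R$ and all large integers $N$, the calm phase at level $R$ starting from $N$ is therefore infinite. By Theorem 3.8 and Fatou's lemma, this event has probability at most $CR^{-1/4}$, and it is empty if $\sigma=0$. Letting $R\to\infty$ proves the first statement.

For part 1, note that $\mathcal L_t\to0$ forces $\rho_t\to\infty$. A time that is not alive has $q\lesssim\rho^{L-\delta}$. A time with $\mathcal L>\rho^{-L-1/2}$ has $q\lesssim\log\rho$.

For part 2, write $P_i=\operatorname{softmax}(z_i)$. The classifier Hessian is
$$\frac1n\sum_i(\operatorname{diag}P_i-P_iP_i^\top)\otimes h_ih_i^\top.$$
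Its top eigenvalue is at least $e^{-\ell_i}(1-e^{-\ell_i})\|h_i\|^2/n$ for each $i$. Take the sample with the largest loss. On a run with bounded loss, this is at least a fixed multiple of $\mathcal L\rho^{2L-2-2\delta}$. That quantity exceeds $\rho^{1/6}$ infinitely often. ∎

### A.6 Proof of Theorem 3.10

Consider the calm phase from $T$ at level $R=c\rho_T$, with $c$ small. It is regular with probability $1-O(\rho_T^{-1/4})$. Proposition 3.6 then applies with $T'=T$.

All times in the phase, including the last, are therefore alive and have norm above $R$. So the phase ends at the first time $\tau$ that is not calm. Lemma 3.7 gives $\mathcal L_t\ge\exp(-Cd^L)$ throughout, and (21) proves part 1.

At time $\tau$,
$$\mathcal L_\tau\ge\min(\rho_\tau^{-L-1/2},u/n)\gtrsim\rho_\tau^{-L-1/2},$$
because $u\ge\rho_T^{-L}\gtrsim\rho_\tau^{-L}$. Hence $\chi_\tau\gtrsim\rho_\tau^{-3/2}$. Steps are bounded, so $\theta_{\tau+1}$ is within $O(d)$ of $\mathcal M$.

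Condition on the run up to $\tau$. The features at $\tau+1$ do not depend on $\xi_\tau$, and they have norm $\gtrsim\rho_\tau^2$. Each gap $z_{1k}-z_{1k'}$ at time $\tau+1$ is an affine function of independent uniform variables. One of its coefficients has size $\gtrsim\rho_\tau^{1/2}$, so its density is $O(\rho_\tau^{-1/2})$.

With probability $1-O(\rho_\tau^{-1/4})$, all these gaps exceed $\rho_\tau^{1/4}$ in absolute value. By Lemma 3.7, $z_i=\alpha_iz_1+O(\rho_\tau^{1/5})$. Thus all inputs have the same top class, with a lead $\gtrsim\rho_\tau^{1/4}$. Any sample from another class has a loss at least as large as its lead. This proves part 2. ∎

### A.7 Proof of Theorem 3.11

For an integer $B\ge1$, let $\mathcal E$ be the event that $\rho_t\to\infty$ and that every $t\ge B$ is alive, with
$$\mathcal L_t\le B,\qquad\mathcal L_{t+1}\le B\mathcal L_t.$$
It suffices to show $\Pr(\mathcal E)=0$ for each $B$. Constants may now depend on $B$.

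#### A.7.1 Anti-Concentration

Call $t$ *warm* if it is alive and $\rho_t^{-L-7/12}\le\mathcal L_t\le B$. At a warm time with large norm, $\chi_t\ge\rho_t^{-7/4}$.

If $t+1$ can be alive, its features have norm $\gtrsim\rho_t^{11/6}$. They do not depend on $\xi_t$. As in A.6, each pairwise margin at $t+1$ then has conditional density $O(\rho_t^{-1/12})$.

If $\exp(-\rho_t^{1/24})\le\mathcal L_{t+1}\le B$, some pairwise margin lies in a fixed interval of length $O(\rho_t^{1/24})$. So at a warm time,
$$\Pr\Big(t+1\text{ is alive and }e^{-\rho_t^{1/24}}\le\mathcal L_{t+1}\le B\ \Big|\ \theta_0,\dots,\theta_t\Big)\lesssim\rho_t^{-1/24}. \tag{22}$$
In particular, this bounds the probability that $t+1$ is warm.

#### A.7.2 Calm Phases Start Infinitely Often

Almost surely on $\mathcal E$, infinitely many times $T$ satisfy
$$\omega_T\le2,\qquad\mathcal L_T<\rho_T^{-L-7/12}. \tag{23}$$
If there are only finitely many warm times, then $G_t\to0$ and the claim is immediate.

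Otherwise, (22) and the conditional Borel–Cantelli lemma give infinitely many $t$ with $\mathcal L_{t+1}<\exp(-\rho_t^{1/24})$. Put $k=\lceil\log^2\rho_t\rceil$. During the next $k$ steps, the loss is at most $B^k\exp(-\rho_t^{1/24})$ and the norm changes by $O(k)$.

We always have $\|G_s\|\lesssim(1+\rho_s)^{2L}$, so bounded steps give $\omega_t\lesssim\rho_t^{2L}$. Since $\beta^k\rho_t^{2L}\to0$, the time $T=t+k$ satisfies (23) once $\rho_t$ is large.

#### A.7.3 A Calm Phase Cannot End Gradually

Fix a large $R$ with $R^{-L-1/2}<u/n$, and fix $N\ge B$. Let $T$ be the first time $\ge N$ that satisfies (23) and has $\rho_T\ge R$. Let $[T,\tau]$ be its calm phase at level $R$. By Theorem 3.8, it is infinite with probability $O(R^{-1/4})$.

Suppose that $\tau<\infty$, that $\mathcal E$ holds, and that $\rho_t\ge R$ for all $t\ge N$. Then $\tau$ is not calm, so $\mathcal L_\tau>\rho_\tau^{-L-1/2}$ by the choice of $R$.

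Loss ratios and steps are bounded. For large $R$, every time $\ge T$ among $\tau-72,\dots,\tau$ is therefore warm. Since $T$ is not warm, we have $\tau-72>T$. So some warm time in $[T,\tau)$ is followed by 72 further warm times.

By (22), the probability of this is at most a constant times
$$\mathbb E\sum_{t\in[T,\tau)\text{ warm}}\rho_t^{-3}\le\mathbb E\sum_{t\in[T,\tau)}\chi_t\rho_t^{-5/4}\lesssim R^{-1/4}.$$
The last step uses (3), which holds on every calm phase. Consequently,
$$\Pr(\mathcal E)\le\Pr\Big(\mathcal E,\ \inf_{t\ge N}\rho_t<R\Big)+O(R^{-1/4}).$$
Let $N\to\infty$ and then $R\to\infty$. ∎

### A.8 Proof of Proposition 4.1

Let $D(\theta)$ be the convex hull of the backpropagated derivatives of the pairwise margins that attain $q(\theta)$. Any value in $[0,1]$ is allowed for the ReLU derivative at zero. This map is locally bounded and has a closed graph. It is a semialgebraic conservative field for $q$ [16]; see also [8]. We use the chain rule and the Morse–Sard theorem for such fields [16], in the following form.

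- Along an absolutely continuous curve, for almost every time, $\dot q=v\cdot\dot\theta$ for all $v\in D(\theta)$.
- The function $q/\rho^L$ takes only finitely many values at points $\theta\neq0$ where $D(\theta)$ contains a multiple of $\theta$.

Choose $\gamma'\in(\gamma/2,\gamma)$ outside this finite set. Constants may now depend on $\gamma$.

#### A.8.1 The Norm

Let $\tau'$ be the first time after $T$ with $q/\rho^L<\gamma/2$ or $\rho<\rho_T/2$. Before $\tau'$, we have $\|G\|\lesssim\mathcal L\rho^{L-1}\le e^{-c\rho^L}$. So $\omega\le2$, steps are bounded, and (5) and (6) apply.

Euler's identity gives $-\theta\cdot G\gtrsim\mathcal L\rho^L$. By (5) and convexity of the norm, for large $R_\gamma$ and small $\sigma_\gamma$,
$$\rho_{t'}\ge\rho_t+c\sum_{t\le s<t'}\mathcal L_s\rho_s^{L-1}-C\qquad(T\le t\le t'\le\tau').$$
Thus the norm cannot fall below $\rho_T/2$. If $\tau'=\infty$, then $\rho_t\to\infty$. Otherwise the norm would be bounded and the summands would be bounded below, contradicting this inequality.

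#### A.8.2 The Normalized Margin

Suppose $\tau'<\infty$ along a sequence of runs with $\rho_T\to\infty$ and $\sigma\to0$. Let $s$ be the last time before $\tau'$ with $q/\rho^L\ge\gamma'$. Interpolate the points $\theta_t/\rho_s$ for $s\le t\le\tau'$, giving step $t$ the duration
$$\frac{\eta\rho_s^{L-2}}n\sum_i\sum_{k\ne y_i}\operatorname{softmax}(z_i)_k.$$

The velocity due to $-\eta G_t$ is a convex combination of derivatives of pairwise margins. Its weights concentrate on the pairs of nearly minimal normalized margin. By (6), the remaining displacement vanishes in the limit. Velocities are locally bounded, so falling from $\gamma'$ to $\gamma/2$ takes a time bounded below.

By Arzelà–Ascoli, and because $D$ has convex values and a closed graph, a subsequence converges on a nontrivial interval to a solution of $\dot\theta\in D(\theta)$. Its normalized margin starts at $\gamma'$ and never exceeds $\gamma'$.

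The chain rule gives $\dot q=\|\dot\theta\|^2$, and Euler's identity gives $\theta\cdot\dot\theta=Lq$. Therefore
$$\frac{d}{dt}\frac q{\rho^L}=\rho^{-L}\Big(\|\dot\theta\|^2-\frac{(\theta\cdot\dot\theta)^2}{\rho^2}\Big)\ge0.$$
So the normalized margin is constantly $\gamma'$, and $\dot\theta$ is a multiple of $\theta$ almost everywhere. This contradicts the choice of $\gamma'$. Hence $\tau'=\infty$.

#### A.8.3 The Loss

The bounds $q_t\ge\gamma\rho_t^L/2$ and $\rho_t\to\infty$ give $\mathcal L_t\to0$, and they make all large times alive. Also $\|G_s\|+\chi_s\lesssim e^{-c\rho_s^L}$ and $\rho_t\le\rho_s(1+C(t-s))$ for $T\le s\le t$. It follows that $\rho_t^{L-1}(\omega_t+\chi_t)\to0$. Each step therefore changes every logit by $o(1)$, and so $\mathcal L_{t+1}/\mathcal L_t\to1$. ∎
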